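\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Exact Limits of Causal Discovery for\\ Post-Nonlinear Models with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-nonlinear (PNL) models determine the direction of a causal relation outside a few exceptional cases. This fact does not say how much data is required to find the direction. We determine the amount for monotone mechanisms as the noise level $\sigma$ tends to zero, and we show that less noise makes the problem harder for every method. For a smooth non-Gaussian signal, we classify all noise laws with finite moments. The necessary and sufficient sample size is of order $\sigma^{-2}$, unless the noise is Gaussian or gamma. For these laws it is of order $\sigma^{-6}$, except that no sample size suffices for exponential noise. For Gaussian noise, and for regular positive noise densities, we obtain the exact limit of the minimax error probability. A rank-based rule attains this limit up to an arbitrarily small loss, without knowledge of the mechanisms, the distributions or the noise level. The lower bounds carry over to multivariate models with one source, and their order is attained for trees.
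\end{abstract}

\section{INTRODUCTION}

Causal directions can be inferred from observational data when the structural equations are suitably restricted. Additive noise models are a standard example \citep{hoyer,peters}. Post-nonlinear (PNL) models add an unknown monotone transformation to each equation, so that their conclusions do not depend on the scales on which the variables are recorded. \citet{zh} showed that, for smooth and positive noise densities, the direction remains identifiable apart from five special situations.

Most algorithms for PNL models fit the unknown functions and then examine whether the residuals are independent of the regressors \citep{zh,uemura,hoang}. \citet{ksd} fit the functions from ranks, and they prove that the resulting causal ordering is consistent if every wrong regression leaves a fixed amount of dependence. Consistency for additive noise models is studied by \citet{kpotufe}, and inference based on tests by \citet{prakash}. None of these results says how far a PNL model is from the nearest model with the opposite direction.

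The experiments of \citet{ksd} suggest that this distance behaves unexpectedly: their method for Gaussian noise becomes worse when the signal becomes stronger. Sensitivity to the noise level has also been observed for additive noise methods \citep{kap}. In contrast, methods that rely on the measurement scales are often designed for nearly deterministic relations \citep{daniusis,bloebaum}. One may thus ask whether the loss at high signal-to-noise ratios is due to a particular algorithm, to the use of ranks, or to the PNL model itself.

We answer this question for monotone mechanisms, which include the linear inner functions analyzed by \citet{ksd}. The loss is inherent in the model, and ranks add nothing to it. With noise level $\sigma\to0$, the information that one observation carries about the direction is of order $\sigma^2$ for most noise laws. For Gaussian noise two further orders cancel in the likelihood ratio, and the information is of order $\sigma^6$. The sample size must then grow like the cube of the signal-to-noise ratio. We find all noise laws for which this cancellation occurs, compute exact error probabilities, and construct an adaptive rank-based rule that attains them. To our knowledge, even the orders of these sample sizes were not known.

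Our rule measures an asymmetry of the copula and is in this respect related to tests of exchangeability \citep{genest}. Its construction borrows orthogonal scores from \citet{neyman} and the use of a small pilot sample from \citet{bickel}. Efficiency of ranks at a fixed strength of dependence has been studied for transformation models by \citet{br}, and for Gaussian copulas by \citet{hoff} and \citet{segers}. In our setting the copula degenerates, and the error in the ranks contributes a second-order term as large as the signal.

Section \ref{sec:limits} states the limits for two variables, first for Gaussian and then for general noise. Section \ref{sec:rule} presents the rank-based rule, Section \ref{sec:multi} treats several variables, and Section \ref{sec:conclusion} discusses what remains open. All proofs are in the appendix.

\section{LIMITS OF PNL CAUSAL DISCOVERY}\label{sec:limits}

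The data are $n$ independent copies of a pair $(X,Y)$. A model with direction $X\to Y$ is given by
\begin{equation}\label{eq:model}
Y=f\big(g(X)+\sigma\eps\big),
\end{equation}
where $f$ and $g$ are continuous and strictly increasing on the ranges of their arguments. The noise $\eps$ is independent of $X$ and has mean zero, variance one and finite moments of all orders. Models with direction $Y\to X$ are defined by exchanging the variables. A decreasing relation is reduced to \eqref{eq:model} by changing the sign of one variable.

We call $S:=g(X)$ the signal, and we write $p$ for its density and $\ell:=\log p$. Throughout, we make the following assumption.

\medskip
\noindent\textit{\textbf{(S)} The density $p$ is positive and infinitely differentiable on $\R$. For some $r_0>0$ and every $j\ge1$, the variable $\Lambda_j(S)$ has finite moments of all orders, where $\Lambda_j(s)$ is the supremum of $|\ell^{(j)}|$ over the $r_0$-neighborhood of the segment between $0$ and $s$.}
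\medskip

The assumption holds for logistic, Gumbel and Student distributions and for finite mixtures of normal distributions. Our results involve the constants
\[
J_1:=\E\,\ell'(S)^2,\qquad J_3:=\E\,\ell'''(S)^2 .
\]
The Fisher information $J_1$ is always positive, and $J_3=0$ only if $p$ is Gaussian.

Fix noise levels $\sigma=\sigma_n\to0$. We call a sequence of models \emph{admissible} if the $n$th model has noise level $\sigma_n$, noise $\eps$ or $-\eps$, and a positive smooth signal density $p_n$, where the $p_n$ are uniformly bounded and converge to $p$ locally uniformly with all derivatives. The direction and the functions $f,g$ are arbitrary and may change with $n$. For a sequence $\delta=(\delta_n)$ of possibly randomized decision rules, let
\[
R(\delta):=\sup\ \limsup_{n\to\infty}\ \mathbb{P}(\delta_n\text{ returns the wrong direction}),\qquad R^*:=\inf_\delta R(\delta),
\]
where the supremum is over admissible sequences. Tossing a coin gives $R^*\le1/2$.

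\begin{remark}
The rules in the definition of $R^*$ may use $p$, $\sigma$ and the law of $\eps$, and they need not be based on ranks. The sign of the noise is left open because reversing a model changes this sign. A rule that was told the sign of the skewness could simply read off the direction.
\end{remark}

\subsection{Gaussian Case}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:gauss}
Let $\eps$ be Gaussian and $p$ non-Gaussian. If $n\sigma^6\to t\in[0,\infty]$, then
\[
R^*=\Phi\Big(-\sqrt{tJ_3/96}\Big).
\]
\end{theorem}

The exponent has a simple origin. After the two variables are brought to the same marginal distribution, the log likelihood ratio between the directions is essentially the error of the trapezoid rule for integrating $\ell'$ between the two observed values. These values are at distance of order $\sigma$, so the error is of order $\sigma^3$. The proof is given in Appendices \ref{app:lower} and \ref{app:main}.

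\subsection{General Case}

We say that $\eps$ is \emph{gamma} with shape $\alpha>0$ if $\eps$ or $-\eps$ is distributed as $(\Gamma-\alpha)/\sqrt\alpha$, where $\Gamma$ has density proportional to $\gamma^{\alpha-1}e^{-\gamma}$ on $(0,\infty)$. The next theorem covers all non-Gaussian noise laws, including those without a density.

\begin{theorem}\label{thm:class}
\begin{enumerate}
\item[(a)] Let $\eps$ be neither Gaussian nor gamma. Then $R^*=1/2$ if $n\sigma^2\to0$, and $R^*=0$ if $n\sigma^2\to\infty$.
\item[(b)] Let $\eps$ be gamma with shape $\alpha\neq1$, and let $p$ be non-Gaussian. Then $R^*=1/2$ if $n\sigma^6\to0$, and $R^*=0$ if $n\sigma^6\to\infty$.
\item[(c)] Let $\eps$ be gamma with shape $1$. Then every model \eqref{eq:model} has the same distribution as a model with direction $Y\to X$ and noise $-\eps$.
\end{enumerate}
\end{theorem}

Part (c) is an elementary consequence of the lack of memory of the exponential law. It does not conflict with \citet{zh}, who assume a positive noise density. For such densities we can make part (a) exact.

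\begin{theorem}\label{thm:general}
Let $\eps$ be non-Gaussian with a positive, continuously differentiable density $q$. Put $\psi:=q'/q$ and assume $\E(1+\eps^2)\psi(\eps)^2<\infty$. Then
\[
\kappa:=\min_{a,b\in\R}\E\big(\eps-a\psi(\eps)-b(1+\eps\psi(\eps))\big)^2
\]
is positive. If $n\sigma^2\to t\in[0,\infty]$, then
\[
R^*=\Phi\Big(-\tfrac12\sqrt{tJ_1\kappa}\Big).
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:main}. To see why the exceptions arise, condition on $S+\sigma\eps=z$. To first order, this tilts the noise law by the factor $\exp(-\sigma\ell'(z)\eps)$. A reversed model can absorb a change of location through its inner function and a change of scale through its outer function. The constant $\kappa$ measures what remains of the tilt. Nothing remains exactly for the Gaussian and gamma laws. For symmetric noise, $\kappa=1-1/\E\psi(\eps)^2$ is the gap in the Cram\'er--Rao inequality.

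\begin{remark}
For a standard logistic signal, $J_1=1/3$ and $J_3=2/105$. Let the noise variance be one percent of the signal variance, and ask for an error probability of $5\%$. For logistic noise, where $\kappa=1-9/\pi^2$, the limit formula gives $n\approx1.1\cdot10^4$. For Gaussian noise it gives $n\approx3.8\cdot10^8$.
\end{remark}

\section{AN OPTIMAL RANK-BASED RULE}\label{sec:rule}

For small $\sigma$, the normalized ranks of the data lie in a narrow band around the diagonal. At position $u\in(0,1)$ the band has width $\sigma I(u)$, where $I:=p\circ F^{-1}$ and $F$ is the distribution function of $p$. The chain rule gives
\begin{equation}\label{eq:chain}
\ell'\circ F^{-1}=I',\qquad \ell'''\circ F^{-1}=I(II'')'.
\end{equation}
Our rule estimates the width and then correlates these derivatives with the shape of the band. The shape is measured by a score function $\zeta$ with
\begin{equation}\label{eq:orth}
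\E\zeta(\eps)=\E\zeta'(\eps)=\E\,\eps\zeta'(\eps)=0,
\end{equation}
which removes the first-order effect of errors in the ranks and in the width. Any smooth function $\varphi$ is turned into such a score by
\[
\Pi\varphi(x):=\varphi(x)-\E\varphi(\eps)-x\,\E\varphi'(\eps)-\tfrac12(x^2-1)\,\E\,\eps\varphi'(\eps).
\]

We split the data into a pilot sample of size $\lfloor n/\log n\rfloor$ and a main sample. Within a part of size $N$, define
\[
\hat U_i:=\frac{\operatorname{rank}(X_i)-1}{N-1},\quad
\hat V_i:=\frac{\operatorname{rank}(Y_i)-1}{N-1},\quad
\hat W_i:=\frac{\hat U_i+\hat V_i}2,\quad \hat D_i:=\hat V_i-\hat U_i .
\]
Let $\hat v_i$ be the number of observations discordant with observation $i$, divided by $(N-1)^2$. The rule has one truncation parameter $K\ge5$. Let $\chi_K$ be a smooth function with values in $[0,1]$ that equals one on $[2/K,1-2/K]$ and vanishes outside $[1/K,1-1/K]$. The first three steps use the pilot sample.

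\begin{enumerate}
\item Let $\hat\sigma^2$ be the average of $\hat D_i^2$, and $\hat c_j$ the average of $\chi_{2K}(\hat W_i)e^{-2\pi\mathrm{i}j\hat W_i}\hat D_i^2$. Estimate the width by
\[
\hat s(w)^2:=\sum_{|j|\le\hat\sigma^{-1/30}}\hat c_je^{2\pi\mathrm{i}jw},
\]
and form residuals $\hat e_i:=\hat D_i/\hat s(\hat W_i)$. Toss a coin if $\hat\sigma=0$ or if $\hat s^2$ is not positive on the support of $\chi_K$.

\item Let $\hat\E$ denote averaging over the residuals with weights $\chi_K(\hat W_i)$, and define $\hat\Pi$ accordingly. Let $\varphi_1,\dots,\varphi_{2K}$ be the functions $\cos(rx)$ and $\sin(rx)$ for the first $K$ numbers $r$ in a fixed enumeration of the positive rationals. Put $\hat\zeta:=\sum_k\theta_k\hat\Pi\varphi_k$, where $\theta$ minimizes $\hat\E(x-\hat\zeta(x))^2+\|\theta\|_2^2/K$.

\item If $\hat\E\,x\hat\zeta(x)>\hat\sigma$, put $\hat\omega:=\chi_K(c-\hat s')$, with the constant $c$ chosen so that $\int\hat\omega=0$. Otherwise, replace $\hat\zeta$ by $x^3-3x$ and put $\hat\omega:=\chi_K\hat s(\hat s\hat s'')'$.

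\item On the main sample, compute
\begin{equation}\label{eq:T}
T:=\frac1N\sum_{i=1}^N\hat\omega(\hat W_i)\Big\{\hat\zeta(\hat e_i)-\frac{\hat v_i}{2\hat s(\hat W_i)^2}\,\hat\zeta''(\hat e_i)\Big\}.
\end{equation}
Return $X\to Y$ if $T>0$ and $Y\to X$ if $T<0$, and toss a coin if $T=0$.
\end{enumerate}

We denote this rule by $\delta^K$. The second term in \eqref{eq:T} removes a bias of order $1/(n\sigma)$, which matters when $n$ is of order $\sigma^{-2}$.

\begin{theorem}\label{thm:rule}
In the settings of Theorems \ref{thm:gauss} and \ref{thm:general} with $t>0$,
\[
\lim_{K\to\infty}R(\delta^K)=R^*.
\]
Moreover, $R(\delta^K)=0$ for all sufficiently large $K$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\eps$ is neither Gaussian nor gamma, and $n\sigma^2\to\infty$;
\item[(ii)] $\eps$ is Gaussian, $p$ is non-Gaussian, and $n\sigma^6\to\infty$.
\end{enumerate}
\end{theorem}

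We prove the theorem in Appendix \ref{app:rule}.

\section{LEARNING MULTIVARIATE PNL MODELS}\label{sec:multi}

We now observe $X^{(k)}=f_k(Z_k)$ for $k=1,\dots,m$, with continuous and strictly increasing $f_k$, where
\begin{equation}\label{eq:multi}
Z_1=S,\qquad Z_k=g_k(Z_1,\dots,Z_{k-1})+\sigma\eps_k,\quad k=2,\dots,m.
\end{equation}
The source $S$ satisfies \textbf{(S)}, each $\eps_k$ is as in \eqref{eq:model}, and all these variables are independent. The functions $g_k$ are smooth, and their partial derivatives of every positive order are bounded. Let $\gamma_k(s)$ be the value of $Z_k$ when $S=s$ and $\sigma=0$. Our monotonicity assumption is that $\inf\gamma_k'>0$ for all $k$. In particular, the graph contains the edge $1\to2$.

\begin{theorem}\label{thm:multi}
\begin{enumerate}
\item[(a)] Let the noise be Gaussian and $n\sigma^2\to0$. Every permutation of $\{1,\dots,m\}$ is a causal ordering of a sequence of PNL models with Gaussian noise whose $n$-sample distributions approach those of \eqref{eq:multi} in total variation.
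\item[(b)] Let $\eps_2$ be Gaussian and $n\sigma^6\to t<\infty$. There is a sequence of PNL models with the edge $1\to2$ reversed, and the equations for $k\ge3$ unchanged, such that the larger of the two error probabilities of any estimator of a causal ordering has lower limit at least $\Phi(-\sqrt{tJ_3/96})$. Here $J_3$ is computed for the signal $\gamma_2(S)$. For arbitrary $\eps_2$ and $n\sigma^2\to0$, the same holds with the bound $1/2$.
\item[(c)] Let every node $k\ge2$ have one parent, and let the signal $\gamma_k(S)$ and the noise $\eps_k$ satisfy (i) or (ii) of Theorem \ref{thm:rule}. Form the minimum spanning tree for the sums of squared rank differences, and orient its edges by $\delta^K$. For all sufficiently large $K$, this returns the true graph with probability tending to one.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:multi}. Thus, under Gaussian noise, no ordering can be ruled out with $o(\sigma^{-2})$ observations, and a valid ordering cannot be found reliably with $o(\sigma^{-6})$ observations, whatever the graph in \eqref{eq:multi}.

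\section{CONCLUSION}\label{sec:conclusion}

We determined how the sample size needed to orient a monotone PNL relation grows as the noise vanishes. Gaussian noise, the usual working assumption, is among the hardest cases. Ranks retain all information about the direction, and a rule without any non-convex fitting extracts it.

The results are asymptotic and concern smooth signals and monotone mechanisms. They do not describe the particular simulations of \citet{ksd}, whose polynomial mechanisms are not monotone. For gamma noise we obtained the order of the sample size but not the constant, and our rule for that case uses the parameters of the model. For graphs other than trees we proved only lower bounds.

\appendix

\section{LOWER BOUNDS}\label{app:lower}

Constants $C$ do not depend on $n$. A quantity is \emph{negligible} if it is $O(\sigma^k)$ for every $k$. Put $\Lambda:=1+\sum_{j\le6}\Lambda_j$ and $\mathcal J:=\{\Lambda\le\sigma^{-\eta}\}$, for a small fixed $\eta>0$. The set $\mathcal J$ is an interval, and $\mathbb P(S\notin\mathcal J)$ is negligible by \textbf{(S)}. We will use the symmetric set
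\[
\mathcal A:=\{(s,y):\ s\in\mathcal J\text{ or }y\in\mathcal J,\ |y-s|\le\sigma^{1-\eta}\}.
\]

Write $h^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. We need three standard facts. First, $nh^2\to0$ implies that the $n$-fold products merge in total variation, so that the average of the two error probabilities of any test tends to $1/2$. Second, suppose that $\rho_n\to0$, $n\rho_n^2\to t<\infty$, $G\in L^2(P)$ and
\begin{equation}\label{eq:dqm}
\int\big(\sqrt{dQ_n}-\sqrt{dP}-\tfrac12\rho_nG\sqrt{dP}\big)^2=o(\rho_n^2).
\end{equation}
Then the log likelihood ratio of the products is asymptotically normal under $P$ with variance $t\E G^2$ and mean $-t\E G^2/2$ \citep[Lemma 3.10.11]{vw}. By the Neyman--Pearson lemma, the average error of any test has lower limit at least $\Phi(-\frac12\sqrt{t\E G^2})$. Third, if a finite measure $Q^\circ$ has density $e^{\Delta}$ with respect to $P$ on a set $A$, and $Q$ is its normalization, then the triangle inequality gives
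\begin{equation}\label{eq:hell}
h^2(P,Q)\le4\big\{\E_P[(e^{\Delta/2}-1)^2\one_A]+P(A^c)+Q^\circ(A^c)\big\}.
\end{equation}
We apply \eqref{eq:dqm} in the coordinates $(s,e)$ of the signal and the noise of the model with direction $X\to Y$. In these coordinates its law $P$ does not depend on $n$.

\begin{lemma}\label{lem:first}
For every noise law, $R^*=1/2$ if $n\sigma^2\to0$. In the setting of Theorem \ref{thm:general}, $R^*\ge\Phi(-\frac12\sqrt{tJ_1\kappa})$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $(S,Z)$ with $Z=S+\sigma\eps$. Compare it with the reversed model in which $Z$ has density $p$ and $S=Z-\sigma\eps$. In the coordinates $(s,e)$, the latter replaces $p(s)$ by $p(s+\sigma e)$. Since $\|\sqrt p(\cdot+u)-\sqrt p\|_2^2\le u^2J_1/4$, we have $h^2\le\sigma^2J_1/4$. This proves the first claim.

For the second claim let $t<\infty$. Let $a,b$ be smooth functions with compact support, and let $B'=b$. Define $Q_\sigma$ by letting $Z$ have density $p$ and
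\[
S+\sigma B(S)=Z+\sigma B(Z)+\sigma^2a(Z)-\sigma\eps .
\]
For small $\sigma$, these models form an admissible sequence with the reversed direction. With $z=s+\sigma e$ and $e^*=e+B(z)-B(s)+\sigma a(z)$, the density of $Q_\sigma$ in the coordinates $(s,e)$ is
\[
p(z)\,q(e^*)\,(1+\sigma b(s)).
\]
This formula defines a positive density for all $\sigma$ in a neighborhood of zero, and it is continuously differentiable in $\sigma$ with score
\[
e\ell'(z)+\psi(e^*)\{eb(z)+a(z)+\sigma ea'(z)\}+b(s)/(1+\sigma b(s)).
\]
Under $Q_\sigma$ the pair $(z,e^*)$ has law $p\otimes q$, and $|e|\le C(1+|e^*|)$. By dominated convergence, the Fisher information is finite and continuous in $\sigma$. These properties imply differentiability in quadratic mean \citep[Lemma 7.6]{vdv}. Hence \eqref{eq:dqm} holds with $\rho_n=\sigma$ and
\[
G=\ell'(s)e+a(s)\psi(e)+b(s)(1+e\psi(e)).
\]
Letting $a$ and $b$ approach suitable multiples of $\ell'$ in $L^2(p)$ makes $\E G^2$ approach $J_1\kappa$.
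\end{proof}

\begin{lemma}\label{lem:trap}
Let $\eps$ be Gaussian, let $M$ be an increasing $C^1$ diffeomorphism of $\R$, and let $c$ be the density of $(S,M^{-1}(S+\sigma\eps))$. Fix $(s,y)$ and put $e:=(M(y)-s)/\sigma$. Suppose that
\[
M=\mathrm{id}-\tfrac12\sigma^2\ell'+\sigma^4\nu
\]
on the segment between $s$ and $y$. Let $L\ge1$, with $\sigma L\le1/2$, bound $|e|$ and the absolute values of $\ell',\dots,\ell^{(4)}$ and $\nu,\dots,\nu'''$ on this segment. Then
\[
\log\frac{c(s,y)}{c(y,s)}=\sigma^3\Big\{\frac{\ell'''(s)}{12}e^3-\lambda(s)e\Big\}+O(\sigma^4L^C),
\qquad\lambda:=2\nu+\frac{\ell'\ell''}4+\frac{\ell'''}2 .
\]
\end{lemma}

\begin{proof}
Write $M=\mathrm{id}+\sigma^2\mu$. Up to a constant,
\[
\log c(s,y)=\ell(s)-\frac{(y-s)^2}{2\sigma^2}-(y-s)\mu(y)-\frac{\sigma^2}2\mu(y)^2+\log M'(y).
\]
With $w:=\ell+\sigma^2\mu^2/2-\log M'$, we obtain the exact identity
\[
\log\frac{c(s,y)}{c(y,s)}=\Big\{2\int_s^y\mu-(y-s)\big(\mu(s)+\mu(y)\big)\Big\}-\int_s^y(w'+2\mu).
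\]
By the error formula for the trapezoid rule, the term in braces equals $-(y-s)^3\mu''/6$, with $\mu''$ evaluated at an intermediate point. Moreover,
\[
w'+2\mu=\sigma^2(2\nu+\mu\mu'-\mu''/M')=\sigma^2\lambda+O(\sigma^4L^C).
\]
The claim follows from $y-s=\sigma e+O(\sigma^2L)$ and $\mu''=-\ell'''/2+O(\sigma^2L)$.
\end{proof}

\begin{lemma}\label{lem:gausslower}
For Gaussian noise and $n\sigma^6\to t<\infty$, we have $R^*\ge\Phi(-\sqrt{tJ_3/96})$.
\end{lemma}

\begin{proof}
Define $M$ as in Lemma \ref{lem:trap} with $\nu=-(\ell'\ell''+\ell''')/8$ on the $r_0$-neighborhood of $\mathcal J$, and extend it linearly. Then $M'\to1$ uniformly and $\lambda=\ell'''/4$. Let $P$ have density $c(s,y)$ and let $Q$ have density $c(y,s)$. These are admissible models with opposite directions.

If $S\in\mathcal J$ and $|\eps|\le\sigma^{-\eta}/4$, then the observation lies in $\mathcal A$. Thus $P(\mathcal A^c)=Q(\mathcal A^c)$ is negligible. On $\mathcal A$, Lemma \ref{lem:trap} applies with $L=O(\sigma^{-2\eta})$. For small $\eta$ it gives, uniformly on $\mathcal A$,
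\[
\sqrt{dQ/dP}=1+\tfrac12\sigma^3G+o(\sigma^3),\qquad G:=-\ell'''(s)(e^3-3e)/12 .
\]
Hence \eqref{eq:dqm} holds with $\rho_n=\sigma^3$, and $\E G^2=J_3/24$.
\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\eps=(\Gamma-\alpha)/\sqrt\alpha$ and $\tau:=\sigma/\sqrt\alpha$, and let $P$ be the law of $(S,Z)$ with $Z=S+\tau\Gamma$. There is an admissible sequence $Q$ with the reversed direction and noise $-\eps$ such that $P(\mathcal A^c)+Q(\mathcal A^c)$ is negligible, $dQ/dP\to1$ uniformly on $\mathcal A$, and
\begin{equation}\label{eq:gammaratio}
\Big(\frac{dQ}{dP}-1\Big)\one_{\mathcal A}=\tau^3\Big\{\frac{1-\alpha}{12}\ell'''(S)\Gamma^2+\lambda(S)\Gamma+c_n\Big\}+o(\sigma^3)\quad\text{in }L^2(P).
\end{equation}
Here $\lambda$ is a polynomial in the derivatives of $\ell$, and $c_n$ is a bounded sequence. In particular, $h^2(P,Q)=O(\sigma^6)$.
\end{lemma}

\begin{proof}
Put $B:=\ell-\tau(\alpha+1)\ell'/2$. Define $k$ by $k(0)=0$ and $k'=1+\tau\chi B'$, where the smooth cutoff $\chi$ equals one on the $r_0/2$-neighborhood of $\mathcal J$ and vanishes outside its $r_0$-neighborhood. Then $k'\to1$ uniformly. Let $Q^\circ$ be the measure under which $Z$ has the unnormalized density $p/(k')^\alpha$ and $k(S)=k(Z)-\tau\Gamma$, with $\Gamma$ independent of $Z$. Its normalization $Q$ is admissible, and both $P$ and $Q^\circ$ give negligible mass to $\mathcal A^c$.

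On $\mathcal A$, with $\gamma=(z-s)/\tau>0$, the log density of $Q^\circ$ with respect to $P$ is
\[
\Delta=(\alpha-1)\log\frac{k(z)-k(s)}{(z-s)k'(z)}+\log\frac{k'(s)}{k'(z)}+\frac{\tau(\alpha+1)}2\big(\ell'(z)-\ell'(s)\big).
\]
Expand the three terms around $z$. The coefficients of $\tau^2\gamma\ell''$ and of $\tau^3\gamma^2\ell'''$ are, respectively,
\[
-\frac{\alpha-1}2-1+\frac{\alpha+1}2=0,\qquad
\frac{\alpha-1}6+\frac12-\frac{\alpha+1}4=\frac{1-\alpha}{12}.
\]
The other terms of order $\tau^3$ are linear in $\gamma$, and the remainder is $O(\tau^4(\Lambda(s)+\gamma)^C)$. All derivatives involved are also at most $\sigma^{-\eta}$, so $\Delta\to0$ uniformly on $\mathcal A$. The total mass of $Q^\circ$ is therefore $1+O(\sigma^3)$, and the claims follow from \textbf{(S)} and \eqref{eq:hell}.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:rule}}\label{app:rule}

Exchanging $X$ and $Y$ changes the signs of the residuals, replaces $\hat\zeta(x)$ by $-\hat\zeta(-x)$, and leaves $\hat s$, $\hat\omega$ and the choice in Step 3 unchanged. It thus replaces $T$ by $-T$. Passing to subsequences, we may assume that the direction is $X\to Y$ and that the sign of the noise is fixed. We call this noise $\eps$, noting that $\kappa$ does not depend on the sign.

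Let $F_n$, $\ell_n$ and $I_n$ belong to $p_n$. Then $I_n\to I$ with all derivatives on compact subsets of $(0,1)$. Let $U=F_n(S)$ and $V$ be the probability integral transforms of $X$ and $Y$, and put $W:=(U+V)/2$ and $\xi:=(V-U)/\sigma$. With an independent copy $\eps'$ of $\eps$,
\begin{equation}\label{eq:xi}
\xi=\sigma^{-1}\big\{\E_{\eps'}F_n(S+\sigma(\eps-\eps'))-F_n(S)\big\},\qquad W=U+\sigma\xi/2 .
\end{equation}
As the $p_n$ are bounded, $|\xi|\le C(1+|\eps|)$. For $U$ in a compact subset of $(0,1)$, Taylor's formula gives
\begin{equation}\label{eq:local}
\xi=I_n(U)\big\{\eps+\tfrac12\sigma I_n'(U)(\eps^2+1)\big\}+O\big(\sigma^2(1+|\eps|)^3\big).
\end{equation}
The event that $W$ lies in a compact set while $U$ lies outside a fixed neighborhood of it has negligible probability. We may therefore use \eqref{eq:local} in expectations that contain a compactly supported function of $W$.

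For a function $H(w,x)$ on $[0,1]\times\R$, let $\|H\|_k$ be the least $L$ such that all partial derivatives of order at most $k$ are bounded by $L(1+|x|)^{10}$. Subscripts $w$ and $x$ denote partial derivatives. The first lemma controls the passage from $(W_i,\xi_i)$ to $(\hat W_i,\hat\xi_i)$, where $\hat\xi_i:=\hat D_i/\sigma$.

\begin{lemma}\label{lem:rank}
Consider a sample of size $N\ge1/\sigma$.
\begin{enumerate}
\item[(a)] $\E\big|N^{-1}\sum_iH(\hat W_i,\hat\xi_i)-\E H(W,\xi)\big|\le C\|H\|_3\big(N^{-1/2}+(N\sigma)^{-1}\big)$.
\item[(b)] Let $\liminf N\sigma^2>0$. Let $H$ depend on $n$ and converge in $\|\cdot\|_3$ to a function $\omega(w)\zeta(x/I(w))$ of finite norm, where $\omega$ has compact support in $(0,1)$ and $\zeta$ satisfies \eqref{eq:orth}. Then
\[
\frac1{\sqrt N}\sum_i\Big\{H(\hat W_i,\hat\xi_i)-\frac{\hat v_i}{2\sigma^2}H_{xx}(\hat W_i,\hat\xi_i)-\E H(W,\xi)\Big\}
\]
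converges in law to a centered normal distribution with variance $\E\zeta(\eps)^2\int\omega^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho:=(N\sigma)^{-1/2}$ and
\[
a_{ij}:=\one\{V_j<V_i\}-\one\{U_j<U_i\},\qquad b_{ij}:=\tfrac12\big(\one\{V_j<V_i\}+\one\{U_j<U_i\}\big).
\]
Their averages over $j\ne i$ are $\hat D_i$ and $\hat W_i$, and their conditional means given observation $i$ are $\sigma\xi_i$ and $W_i$. We have $a_{ij}\neq0$ exactly for discordant pairs, and then $|U_i-U_j|\le C\sigma|\eps_i-\eps_j|$. Given observation $i$, this has probability at most $C\sigma(1+|\eps_i|)$. Rosenthal's inequality shows that, in every $L^k$,
\[
d_i:=\hat\xi_i-\xi_i=O(\rho),\qquad \hat W_i-W_i=O(N^{-1/2}),\qquad \rho^2\sum_j|a_{ij}|=O(1).
\]
In particular, $\hat v_i/\sigma^2=O(\rho^2)$. We expand $H(\hat W_i,\hat\xi_i)$ around $(W_i,\xi_i)$ and write $H(i)$ for evaluation at this point.

\emph{Linear terms.} Their average is the average over $i\ne j$ of
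\[
k(i,j):=H_w(i)(b_{ij}-W_i)+H_x(i)(a_{ij}/\sigma-\xi_i).
\]
This kernel has conditional mean zero given $i$, and $\E k^2\le C\|H\|_3^2/\sigma$. Let $\bar k(j)$ be its conditional mean given $j$. By Hoeffding's decomposition, the average has second moment at most
\begin{equation}\label{eq:hoeff}
CN^{-1}\big(\E\bar k^2+\rho^2\|H\|_3^2\big).
\end{equation}
Given observation $j$ and $\eps_i$, we have $a_{ij}=\one\{U_i>u^*\}-\one\{U_i>U_j\}$ with $u^*=F_n(S_j+\sigma(\eps_j-\eps_i))$. Integrating over the uniform variable $U_i$ shows that $|\bar k(j)|\le C\|H\|_3(1+|\eps_j|)$. The remainder after the linear terms is $O(\|H\|_3\rho^2)$ in $L^1$, and the average of the $H(i)$ has variance $O(\|H\|_3^2/N)$. This proves (a).

In the setting of (b), $(U_j-u^*)/\sigma\to I(U_j)(\eps_i-\eps_j)$. By dominated convergence,
\[
\E[H_x(i)a_{ij}/\sigma\mid j]\to\omega(U_j)\big\{\E\,\eps\zeta'(\eps)-\eps_j\E\zeta'(\eps)\big\}=0 .
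\]
Similarly, $\E H_x(i)\xi_i\to0$. The conditional mean of $H_w(i)$ given $U_i$ tends to $\omega'\E\zeta(\eps)-\omega(I'/I)\E\,\eps\zeta'(\eps)=0$, while $b_{ij}-W_i\to\one\{U_j<U_i\}-U_i$. Therefore
\begin{equation}\label{eq:kbar}
\E\bar k^2\to0,
\end{equation}
and by \eqref{eq:hoeff} the linear terms are $o_P(N^{-1/2})$.

\emph{Higher terms.} Now $\rho=O(N^{-1/4})$. Up to an error $O(\rho^3+\rho N^{-1/2})=o(N^{-1/2})$ in $L^1$, the higher terms and the correction add up to
\[
A:=\frac1{2N}\sum_iH_{xx}(i)\big(d_i^2-\hat v_i/\sigma^2\big).
\]
Given observation $i$, the last factor has mean $-\xi_i^2/(N-1)$, so $\E A=O(1/N)$. Replace observation $j$ by an independent copy, which turns $a_{ij}$ into $a_{ij}'$. The $j$th summand changes by $O(\rho^2)$ in $L^2$. The sum of the other summands changes by at most
\[
C\rho^2\sum_i(|a_{ij}|+|a'_{ij}|)\cdot\max_i\,(|d_i|+\rho^2)|H_{xx}(i)| .
\]
The first factor is $O(1)$ in $L^4$. By the bounds on eighth moments, the maximum is $O(\rho N^{1/8})=o(1)$ in $L^4$. Thus $A$ changes by $o(1/N)$ in $L^2$, and the Efron--Stein inequality gives $\operatorname{Var}A=o(1/N)$.

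Finally, $H(W,\xi)\to\omega(U)\zeta(\eps)$ in $L^2$, so (b) follows from the central limit theorem.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $\liminf n\sigma^2>0$. Then $\hat\sigma^2/\sigma^2\to\int I^2$ in probability. On the support of $\chi_K$, we have $\hat s=\sigma I_n(1+r)$ with $\|r\|_{C^6}=o_P(\sigma^{0.6})$. Every average $\hat\E\varphi$ used in Step 2 equals $\E\varphi(\eps)+o_P(\sigma^{0.6})$.
\end{lemma}

\begin{proof}
For the pilot sample, the bound in Lemma \ref{lem:rank}(a) is $O(\|H\|_3\,\sigma\log(1/\sigma))$. The choice $H=x^2$ gives the first claim. Together with \eqref{eq:local}, the bound shows that $\hat c_j/\sigma^2$ differs from the $j$th Fourier coefficient of $\chi_{2K}I_n^2$ by $O((1+|j|)^3\sigma\log(1/\sigma))$ in $L^1$. Summing over $|j|\le C\sigma^{-1/30}$ gives an error $O_P(\sigma^{2/3}\log(1/\sigma))$ in $C^6$. The omitted Fourier terms are negligible, since each derivative of $\chi_{2K}I_n^2$ is bounded uniformly in $n$. This proves the second claim. For the third, replacing $\hat s$ by $\sigma I_n$ costs $o_P(\sigma^{0.6})$ by the mean value theorem. Lemma \ref{lem:rank}(a) and \eqref{eq:local} then apply to $H=\chi_K(w)\varphi(x/I_n(w))$.
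\end{proof}

\begin{lemma}\label{lem:stein}
Let $\mathcal V$ be the closed span of $\Pi\varphi_1,\Pi\varphi_2,\dots$ in $L^2$ of the law of $\eps$, and let $\zeta^*$ be the projection of the function $x$ onto $\mathcal V$. Then $\zeta^*=0$ if and only if $\eps$ is Gaussian or gamma. In the setting of Theorem \ref{thm:general}, $\E\zeta^*(\eps)^2=\kappa>0$.
\end{lemma}

\begin{proof}
With $b:=\E\eps^3/2$,
\[
\E\,\eps\,\Pi\varphi(\eps)=\E\big[\eps\varphi(\eps)-(1+b\eps)\varphi'(\eps)\big].
\]
This is the Stein operator of the normal and gamma laws \citep{dz}. By continuity in $r$, it vanishes for all $\varphi_k$ if and only if the characteristic function $\phi$ of $\eps$ satisfies $\phi'(r)=-r\phi(r)/(1-\mathrm ibr)$. The solution is $e^{-r^2/2}$ if $b=0$, and it is the characteristic function of $b\Gamma-1/b$ with shape $b^{-2}$ otherwise.

In the setting of Theorem \ref{thm:general}, integration by parts gives $\E\varphi'=-\E\varphi\psi$ and $\E\,\eps\varphi'=-\E\varphi(1+\eps\psi)$. Hence $\Pi$ extends to a bounded projection of $L^2(q)$ onto the orthogonal complement of $1$, $\psi$ and $1+x\psi$. The $\varphi_k$ span a dense subspace, so this complement is $\mathcal V$. As $x$, $\psi$ and $1+x\psi$ have mean zero, $\E\zeta^*(\eps)^2=\kappa$. A law with positive density on $\R$ is not gamma, so $\kappa>0$.
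\end{proof}

We can now prove Theorem \ref{thm:rule}.

\begin{proof}
Let $\zeta_K$ be the ridge solution of Step 2 with $\hat\E$ replaced by $\E$. Comparing its objective value with that of any fixed finite combination shows that $\zeta_K\to\zeta^*$ in $L^2$ as $K\to\infty$. We fix $K$ and condition on the pilot sample. Along subsequences, we may assume that the bounds of Lemma \ref{lem:pilot} hold almost surely. The main sample has size $N\sim n$.

\emph{Noise that is neither Gaussian nor gamma.} For large $K$ we have $\E\,\eps\zeta_K(\eps)>0$, so Step 3 eventually takes its first option. Then $\hat\zeta\to\zeta_K$, and $\hat\zeta$ satisfies \eqref{eq:orth} up to $o(\sigma^{0.6})$. Further, $\omega:=\hat\omega/\sigma$ tends to $\omega_K:=\chi_K(c_K-I')$ in $C^3$, where $c_K=\int\chi_KI'/\int\chi_K$. Thus $T/\sigma$ is the statistic of Lemma \ref{lem:rank}(b) for
\[
H(w,x)=\omega(w)\,\hat\zeta\Big(\frac{x}{I_n(w)(1+r(w))}\Big).
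\]
By \eqref{eq:local}, up to errors $O(\sigma^{1.2}(1+|\eps|)^C)$,
\[
\frac{\xi}{I_n(W)(1+r(W))}=\eps+\frac\sigma2I_n'(U)-r(U)\eps,\qquad
\omega(W)=\omega(U)+\frac\sigma2\omega'(U)I_n(U)\eps .
\]
The variable $U$ is uniform and independent of $\eps$. After an integration by parts,
\begin{equation}\label{eq:mean}
\E H=\E\hat\zeta(\eps)\int\omega+\frac\sigma2\,\E\big[\hat\zeta'(\eps)-\eps\hat\zeta(\eps)\big]\int\omega I_n'-\E\big[\eps\hat\zeta'(\eps)\big]\int\omega r+O(\sigma^{1.2}).
\end{equation}
The first term is zero and the third is $o(\sigma^{1.2})$. By Lemma \ref{lem:rank}(b), the error probability tends to
\[
\Phi\Big(-\frac{\sqrt t}2\cdot\frac{-\int\omega_KI'}{\|\omega_K\|_2}\cdot\frac{\E\,\eps\zeta_K(\eps)}{\|\zeta_K\|_2}\Big)
\]
along every admissible sequence. Since $\int I'=\E\ell'(S)=0$, we have $\omega_K\to-I'$ in $L^2$. Hence the last two ratios tend to $\sqrt{J_1}$ and $\|\zeta^*\|_2>0$ as $K\to\infty$. For $t=\infty$ this proves (i). In the setting of Theorem \ref{thm:general}, the limit equals the lower bound of Lemma \ref{lem:first}.

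\emph{Gaussian noise.} All $\E\,\eps\Pi\varphi_k(\eps)$ vanish, and the criterion in Step 3 is a bounded quadratic form in their estimates. It is thus $o(\sigma^{1.2})$, and the second option is eventually taken. Then $T/\sigma^3$ is the statistic of Lemma \ref{lem:rank}(b) for a function $H$ that is odd in $x$. Its limit has $\zeta=x^3-3x$ and, by \eqref{eq:chain}, $\omega=\omega_K:=\chi_K\cdot(\ell'''\circ F^{-1})$.

To compute $\E H$, let $\tilde F_n$ be the distribution function of $S+\sigma\eps$, and put $M:=\tilde F_n^{-1}\circ F_n$. Locally uniformly and with all derivatives, $\tilde F_n=F_n+\sigma^2p_n'/2+O(\sigma^4)$. Indeed, Taylor's formula applies to the nearby part of the convolution, and the Gaussian kernel and its derivatives are negligible on the rest. It follows that $\tilde F_n\circ(\mathrm{id}-\sigma^2\ell_n'/2)=F_n+O(\sigma^4)$ in the same sense. Hence $M$ has the form of Lemma \ref{lem:trap}, with $\nu$ locally bounded in $C^3$ uniformly in $n$.

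Put $S^*:=M^{-1}(S+\sigma\eps)$, so that $V=F_n(S^*)$. Then $H(W,\xi)$ changes sign when $S$ and $S^*$ are exchanged. Let $A$ be the symmetric event that $W$ lies in the support of $\chi_K$ and $|\xi|\le\sigma^{-\eta}$. Its complement makes a negligible contribution to $\E H$. On $A$, Lemma \ref{lem:trap} applies with $L=O(\sigma^{-\eta})$. Therefore
\begin{align*}
\E[H\one_A]&=\frac12\E\Big[H\one_A\Big(1-\frac{c(S^*,S)}{c(S,S^*)}\Big)\Big]\\
&=\frac{\sigma^3}2\E\Big[\omega_K(U)(\eps^3-3\eps)\Big(\frac{\ell_n'''(S)}{12}\eps^3-\lambda(S)\eps\Big)\Big]+o(\sigma^3)\\
&=\frac{\sigma^3}4\int\omega_K\cdot(\ell'''\circ F^{-1})+o(\sigma^3).
\end{align*}
The limiting variance in Lemma \ref{lem:rank}(b) is $6\int\omega_K^2$. Both integrals tend to $J_3$ as $K\to\infty$. This proves (ii), and it shows that $R(\delta^K)\to\Phi(-\sqrt{tJ_3/96})$, which is the lower bound of Lemma \ref{lem:gausslower}.
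\end{proof}

\section{PROOFS OF THEOREMS \ref{thm:gauss}--\ref{thm:general}}\label{app:main}

Theorems \ref{thm:gauss}, \ref{thm:class}(a) and \ref{thm:general} follow from Lemmas \ref{lem:first}, \ref{lem:gausslower} and \ref{lem:stein} and from the risks computed in Appendix \ref{app:rule}. For $t=0$ a coin toss gives the upper bound.

\begin{proof}[Proof of Theorem \ref{thm:class}(c)]
After a shift, and a reflection of both variables if necessary, the model is $Z=S+\sigma\Gamma$ with standard exponential $\Gamma$. Define the strictly increasing function $k(s):=\sigma\log\int_{-\infty}^sp(u)e^{u/\sigma}du$. For $s\le z$, Bayes' formula gives
\[
\mathbb P(S\le s\mid Z=z)=e^{(k(s)-k(z))/\sigma}.
\]
Hence $(k(Z)-k(S))/\sigma$ is standard exponential and independent of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}(b)]
We may take $\eps=(\Gamma-\alpha)/\sqrt\alpha$. The lower bound follows from Lemma \ref{lem:gamma}. Let $n\sigma^6\to\infty$, and recall that the rule may use $p$, $\alpha$ and $\sigma$.

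\emph{Reduction.} By Lemma \ref{lem:rank}(a), the sign of $\sum_i\hat D_i^3$ consistently estimates the sign of $\E\xi^3$. After exchanging $X$ and $Y$ if it is negative, two cases remain: direction $X\to Y$ with noise $\eps$, and direction $Y\to X$ with noise $-\eps$. Put $\varsigma:=\sigma$ in the first case and $\varsigma:=-\sigma$ in the second. In both cases \eqref{eq:xi} holds with $\sigma$ replaced by $\varsigma$ and $U$ replaced by $F_n(S)$. We must find the sign of $\varsigma$.

\emph{Expansion.} Let $H$ vanish for $w$ outside a fixed compact subset of $(0,1)$. Taylor's formula in \eqref{eq:xi} gives
\begin{equation}\label{eq:series}
\E H(W,\xi)=\sum_{j=0}^3\varsigma^j\Psi_j(I_n,H)+O(\sigma^4\|H\|_4).
\end{equation}
Here $\Psi_j(I,H)$ is the average over $u$ and $\eps$ of an expression that is linear in the derivatives of $H$ at $(u,I(u)\eps)$, and polynomial in $\eps$ and the derivatives of $I$ at $u$. For $H=a(w)x^2$, integration by parts turns the sum into $\int aA_n^2$, where
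\[
A_n^2:=I_n^2+\sum_{j=1}^3\varsigma^jP_j(I_n)
\]
and the $P_j$ are fixed differential polynomials. Successive substitution inverts this relation. On compact sets and with all derivatives,
\begin{equation}\label{eq:invert}
I_n=A_n+\sum_{j=1}^3\varsigma^jP_j^*(A_n)+O(\sigma^4),
\end{equation}
where $P_j^*(A)$ is a fixed polynomial in $1/A$ and the derivatives of $A$.

Let $\zeta:=\Pi(x^3)$ and $\omega:=\chi_K\cdot(\ell'''\circ F^{-1})$, with $K$ so large that $\omega\ne0$. By Lemma \ref{lem:stein} and its proof, $\E\,\eps\zeta(\eps)=0$. Put
\[
\Theta(A):=\E\,\omega(W)\zeta(\xi/A(W)).
\]
Inserting \eqref{eq:invert} into \eqref{eq:series} gives $\Theta(A_n)=\sum_{j\le3}\varsigma^jB_j(A_n)+O(\sigma^4)$. The functionals $B_j$ do not depend on $\varsigma$, and they are Lipschitz near $I$ in $C^k$ on the support of $\chi_K$, for some fixed $k\ge4$. As in \eqref{eq:mean}, each term of $B_0$ and $B_1$ contains one of the factors $\E\zeta(\eps)$, $\E\zeta'(\eps)$, $\E\,\eps\zeta'(\eps)$ and $\E\,\eps\zeta(\eps)$. Thus $B_0=B_1=0$.

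The leading term of $\Theta(A)$ in \eqref{eq:series} is $\int\omega\,\E\zeta(\eps I_n/A)$. By \eqref{eq:orth}, it is stationary at $A=I_n=A_n+O(\sigma)$. The other terms carry a factor $\sigma$. Hence changing $A_n$ by $O(\sigma^{5/2})$ in $C^k$ changes $\Theta$ by $O(\sigma^{7/2})$, and
\begin{equation}\label{eq:theta}
\Theta(A)=\sigma^2B_2(A)+\varsigma^3B_3(I)+o(\sigma^3)\qquad\text{whenever }\|A-A_n\|_{C^k}=O(\sigma^{5/2}).
\end{equation}

\emph{The rule.} Since $n\sigma^6\to\infty$, Lemma \ref{lem:rank}(a) and \eqref{eq:series} show that $\hat c_j/\sigma^2$ estimates the $j$th Fourier coefficient of $\chi_{2K}A_n^2$ with error $O((1+|j|)^4\sigma^3\log(1/\sigma))$ in $L^1$. Truncate the series at $|j|\le\sigma^{-\eta}$ with $\eta<1/(2k+10)$. As in Lemma \ref{lem:pilot}, this gives an estimate $\hat A$ with $\|\hat A-A_n\|_{C^k}=o_P(\sigma^{5/2})$. Compute \eqref{eq:T} with $\omega$, $\zeta$ and $\hat s=\sigma\hat A$. By Lemma \ref{lem:rank}(b) and \eqref{eq:theta},
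\[
T-\sigma^2B_2(\hat A)=\varsigma^3B_3(I)+o_P(\sigma^3).
\]
The sign of this statistic determines the direction, provided that $B_3(I)\neq0$.

\emph{The coefficient $B_3(I)$.} We evaluate it on the sequences $P$ and $Q$ of Lemma \ref{lem:gamma}. Let $Z$ now denote the left side of \eqref{eq:gammaratio}, which is bounded, has negligible mean and is $O(\sigma^3)$ in $L^2(P)$. Recall the notation in the proof of Lemma \ref{lem:rank}. Replacing the marginals of $P$ by those of $Q$ changes $W_i$ and $\xi_i$, up to negligible terms, by
\[
\E[Z_j(b_{ij}-W_i)\mid i]\qquad\text{and}\qquad\E[Z_j(a_{ij}/\sigma-\xi_i)\mid i].
\]
By the Cauchy--Schwarz inequality, both are $O(\sigma^{5/2}(1+|\eps_i|))$. With $(W,\xi)$ computed under each law from its own marginals, we obtain
\begin{equation}\label{eq:compare}
\E_QH-\E_PH=\E_P[Z(H+\bar k)]+O(\sigma^5\|H\|_3).
\end{equation}
Take first $H=\chi_{2K}(w)e^{-2\pi\mathrm ijw}x^2$. By \eqref{eq:series} and \eqref{eq:compare}, the Fourier coefficients of $\chi_{2K}A_n^2$ under $P$ and $Q$ differ by $O((1+|j|)^4\sigma^3)$. The truncation argument above shows that the two functions $A_n$ differ by $O(\sigma^{5/2})$ in $C^k$. We can thus use the same $A$ in \eqref{eq:theta} for both laws, and $\Theta_Q(A)-\Theta_P(A)=-2\sigma^3B_3(I)+o(\sigma^3)$.

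On the other hand, $\zeta$ is orthogonal to $1$ and $\Gamma$. By \eqref{eq:compare}, \eqref{eq:kbar} and \eqref{eq:gammaratio}, the same difference is
\[
\tau^3\,\frac{1-\alpha}{12}\,\alpha\,\E\,\eps^2\zeta(\eps)\int\omega\cdot(\ell'''\circ F^{-1})+o(\sigma^3).
\]
With $b=\alpha^{-1/2}$, the third, fourth and fifth moments of $\eps$ are $2b$, $3+6b^2$ and $20b+24b^3$. Hence $\zeta=x^3-2b-3x-3b(x^2-1)$ and $\E\,\eps^2\zeta(\eps)=6b(1+b^2)$. We conclude that
\[
B_3(I)=\frac{1-\alpha^{-2}}4\int\chi_K\cdot(\ell'''\circ F^{-1})^2\neq0.\qedhere
\]
\end{proof}

\section{PROOF OF THEOREM \ref{thm:multi}}\label{app:multi}

Each $\gamma_k$ and its inverse have bounded derivatives of all positive orders, so $\gamma_k(S)$ satisfies \textbf{(S)}.

\begin{proof}[Proof of (a)]
In the coordinates $x_k=\gamma_k^{-1}(z_k)$, the law $P$ of \eqref{eq:multi} has density
\[
(2\pi\sigma^2)^{-(m-1)/2}\,p(x_1)\exp\Big(-\frac{\|\mathcal R(x)\|_2^2}{2\sigma^2}\Big)\prod_{k\ge2}\gamma_k'(x_k),
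\]
where $\mathcal R$ is the vector of the $m-1$ residuals. The map $\mathcal R$ has bounded derivatives and vanishes on the diagonal, so the columns of its Jacobian at $(s,\dots,s)$ sum to zero.

Let $r$ be the first node of the given permutation, and let $A(s)$ be this Jacobian without column $r$. Since the columns sum to zero, $|\det A(s)|$ does not depend on $r$ and equals $\prod_{k\ge2}\gamma_k'(s)$. Thus $A(s)$ stays in a compact set of invertible matrices. Factor $A^TA=L^TL$, where $L$ has positive diagonal and is lower triangular in the given ordering $\prec$. Then $L$, $L^{-1}$ and $L'$ are bounded. Choose $h_k$ with $h_k'=L_{kk}$. Let $Q$ be the PNL model in which $x_r$ has density $p$ and
\[
h_k(x_k)=h_k(x_r)-\sum_{r\prec j\prec k}L_{kj}(x_r)(x_j-x_r)+\sigma\eps_k,\qquad k\ne r,
\]
with independent standard normal noise variables.

Put $v:=((x_k-x_r)/\sigma)_{k\ne r}$. The residual vectors of $P$ and $Q$, divided by $\sigma$, equal $A(x_r)v$ and $L(x_r)v$ up to $O(\sigma\|v\|_2^2)$. We have $\|Av\|_2=\|Lv\|_2$ and $|\det A|=\prod_kL_{kk}$. Consider the set on which $\|v\|_2\le\sigma^{-\eta}$ and at least one of $x_1,x_r$ lies in $\mathcal J$. On this set, $\log(dQ/dP)$ tends to zero uniformly and is bounded in absolute value by $C\sigma\Lambda(x_1)(1+\|v\|_2)^3$. Under each law, induction along its ordering bounds $\|v\|_2$ by a constant times the norm of the noise vector. The complement of the set is therefore negligible under both laws, and \eqref{eq:hell} gives $h^2(P,Q)=O(\sigma^2)$.
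\end{proof}

\begin{proof}[Proof of (b)]
The first two variables follow \eqref{eq:model} with signal $\gamma_2(S)$. Take the pair of laws from Lemma \ref{lem:gausslower}, or from the first part of Lemma \ref{lem:first}. Apply the same increasing transformations to both, so that the first becomes the law of $(Z_1,Z_2)$. Extend both by the equations for $k\ge3$. This leaves the likelihood ratio unchanged, and no ordering is valid for both graphs.
\end{proof}

\begin{proof}[Proof of (c)]
By \textbf{(S)}, all derivatives of $p$ are integrable and hence bounded. Bounds on all derivatives of a density are preserved, uniformly in $\sigma$, by convolution and by the diffeomorphisms $g_k$. The signal of the edge into $k$ converges in law to $\gamma_k(S)$. By the Arzel\`a--Ascoli theorem, its density converges locally uniformly with all derivatives. Each edge thus defines an admissible sequence, and Theorem \ref{thm:rule} shows that it is oriented correctly with probability tending to one.

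Let $I_k$ be the function $I$ for $\gamma_k(S)$. By \eqref{eq:local} and the bound on $d_i$ in Lemma \ref{lem:rank}, the normalized rank difference along the edge into $k$, divided by $\sigma$, tends to $I_k(F(S))\eps_k$ in $L^2$. Rank differences add along paths, and these limits are orthogonal. Hence the mean squared rank difference of two nodes, divided by $\sigma^2$, tends in probability to the sum of $\int I_k^2>0$ over the edges of the path between them. The unique minimum spanning tree for these limits is the true skeleton.
\end{proof}

\end{document}
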